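# NEGATIVE SITE PRECISIONS IN DIAGONAL EXPECTATION PROPAGATION: AUTOMATIC POSITIVITY AND THE COST OF PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of diagonal Expectation Propagation (EP) often confine the prior-site precisions to a positive interval, a condition that can be enforced by projection. We ask whether this safeguard is necessary and whether it is harmless, for linear models with right-orthogonally invariant (ROI) sensing and a matched non-Gaussian prior. It is not necessary. At every fixed iteration of the unmodified algorithm, the full precision matrix is positive definite with high probability, even when a positive fraction of the sites is negative. This holds for every bounded nondegenerate spectrum and every noise level. The likelihood-site precisions equalize uniformly and follow a scalar recursion. Away from criticality, this recursion converges quadratically to the fixed point that vector approximate message passing (VAMP) approaches linearly. The safeguard is also generally harmful. Projection retains the unmodified limit as an approximate fixed point if and only if it conserves the average posterior variance. Otherwise, whenever that limit is Bayes-optimal, the projected fixed points have a strictly larger mean-squared error.

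*Index Terms*— Expectation Propagation, negative precisions, projection, state evolution, right-orthogonally invariant matrices

## 1. INTRODUCTION

Diagonal EP replaces each factor of a separable prior by a Gaussian site with its own precision [1, 2]. For discrete or sparse priors, moment matching makes some of these precisions negative, and the matrix that EP inverts is then no longer visibly positive definite. Implementations therefore rely on safeguards such as damping and variance thresholds [3].

State evolution under ROI sensing is known for the scalar-variance version of EP, or VAMP [4, 5]. For diagonal EP, equalization of the likelihood-site precisions was derived from freeness in [6]. Xiao, Chen and Slock [7] study equalization and Bayes optimality at fixed points whose prior-site precisions lie in a compact positive interval, and they leave projection open. The dynamical analysis of [8], for Gaussian matrices with a variance profile, keeps the precisions in such an interval too. The general state evolution of [9] covers Gaussian matrices and strongly convex updates. These analyses do not establish positivity or state evolution for negative, data-dependent sites.

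Here we remove the restriction and determine when imposing it causes a loss. Theorem 1 gives positivity and state evolution for undamped, unprojected EP. Theorem 2 gives an exact criterion for projection to preserve its limit. The proofs use (i) a harmonic-mean bound on the smallest eigenvalue of a randomly rotated sum; (ii) an inequality, specific to the matched prior, showing that the dependence of the sites on the sensing matrix creates no negative outlier; and (iii) a rigidity property of non-Gaussian denoisers.

Three ideas have precedents. Conditioning on message-passing iterates to bound a Hessian appears in [10], for Gaussian matrices near a fixed point. The nested covariances of Section 5 are known for Bayes-optimal VAMP [11]. An analogy between EP and Newton's method was established in the fixed-dimensional large-data limit [12]. Our results (a) hold along the trajectory, (b) allow general spectra, and (c) do not require log-concavity.

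## 2. SYSTEM MODEL AND PROJECTED EXPECTATION PROPAGATION

The signal $\mathbf x\in\mathbb R^n$ has i.i.d. entries with law $p_0$ and is independent of $\mathbf A\in\mathbb R^{m\times n}$. We observe $\mathbf y\sim\mathcal N(\mathbf A\mathbf x,\sigma^2\mathbf I)$ and set

$$\mathbf J=\sigma^{-2}\mathbf A^\top\mathbf A,\qquad \mathbf h=\sigma^{-2}\mathbf A^\top\mathbf y. \tag{1}$$

*Notations:* We write $\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^\top\mathbf b/n$, with norm $\|\cdot\|_n$. Products and functions of vectors act coordinatewise, and "w.h.p." means with probability tending to one. A finite family of vectors *converges empirically* if the joint empirical law of its coordinates converges in probability in the 2-Wasserstein distance. Continuous functions of at most linear growth preserve this convergence. For such a family, they also turn $o_p(1)$ perturbations in $\|\cdot\|_n$ into $o_p(1)$ perturbations.

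Let $f(\beta,\gamma)$ and $v(\beta,\gamma)=\partial_\beta f(\beta,\gamma)$ be the mean and variance of

$$p(dx\mid\beta,\gamma)\propto e^{\beta x-\gamma x^2/2}\,p_0(dx). \tag{2}$$

The two sites are $\exp(\boldsymbol\beta_a^\top\mathbf x-\frac12\mathbf x^\top\boldsymbol\Gamma_a\mathbf x)$, with $\boldsymbol\Gamma_a=\operatorname{diag}(\gamma_{a,i})$. Index $a=1$ refers to the prior and $a=2$ to the likelihood.

**Algorithm 1** (Diagonal EP). Start from $\boldsymbol\beta_2^0=\mathbf 0$ and $\boldsymbol\Gamma_2^0=\mathbf 0$. For $t=0,1,\dots$, perform the following updates.

*Prior update:* with $x_{1,i}^t=f(\beta_{2,i}^t,\gamma_{2,i}^t)$ and $v_i^t=v(\beta_{2,i}^t,\gamma_{2,i}^t)$,

$$\gamma_{1,i}^t=1/v_i^t-\gamma_{2,i}^t,\qquad \boldsymbol\beta_1^t=(\boldsymbol\Gamma_1^t+\boldsymbol\Gamma_2^t)\mathbf x_1^t-\boldsymbol\beta_2^t. \tag{3}$$

*Likelihood update:* with $\boldsymbol\Sigma^t=(\boldsymbol\Gamma_1^t+\mathbf J)^{-1}$ and $\mathbf x_2^{t+1}=\boldsymbol\Sigma^t(\boldsymbol\beta_1^t+\mathbf h)$,

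$$\gamma_{2,i}^{t+1}=1/\Sigma^t_{ii}-\gamma_{1,i}^t,\qquad \boldsymbol\beta_2^{t+1}=(\boldsymbol\Gamma_1^t+\boldsymbol\Gamma_2^{t+1})\mathbf x_2^{t+1}-\boldsymbol\beta_1^t. \tag{4}$$

For diagonal $\mathbf D$, define the leave-one-out (LOO) precision

$$\pi_i(\mathbf D)=J_{ii}-\mathbf J_{i,-i}\big[(\mathbf D+\mathbf J)_{-i,-i}\big]^{-1}\mathbf J_{-i,i}. \tag{5}$$

It does not depend on $D_{ii}$. By the Schur complement formula and (4),

$$\gamma_{2,i}^{t+1}=\pi_i(\boldsymbol\Gamma_1^t),\qquad \boldsymbol\beta_2^{t+1}=\mathbf h-(\mathbf J-\boldsymbol\Gamma_2^{t+1})\mathbf x_2^{t+1}. \tag{6}$$

For a given $\gamma\ge0$ and a positive vector $\mathbf w$, put $\mathbf D_{\mathbf w}=\operatorname{diag}(1/w_i-\gamma)$. If $\mathbf D_{\mathbf w}+\mathbf J$ and $\mathbf D_{\mathbf w'}+\mathbf J$ are both at least $c\mathbf I$, with $c>0$, then

$$|\pi_i(\mathbf D_{\mathbf w})-\pi_i(\mathbf D_{\mathbf w'})|\le C(c,\gamma,\|\mathbf J\|)\,\|\mathbf w-\mathbf w'\|_\infty. \tag{7}$$

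Indeed, with $\mathbf L=\mathbf J-\gamma\mathbf I$, their inverses satisfy $\boldsymbol\Sigma'-\boldsymbol\Sigma=(\mathbf I-\boldsymbol\Sigma\mathbf L)\operatorname{diag}(\mathbf w'-\mathbf w)(\mathbf I-\mathbf L\boldsymbol\Sigma')$. The same identity holds for principal submatrices.

Now let $I=[\underline\gamma,\overline\gamma]$, where $0<\underline\gamma<\infty$ and $\underline\gamma\le\overline\gamma\le\infty$. Write $[d]_I$ for the point of $I$ nearest to $d$. *Projected EP* uses $\gamma_{1,i}^t=[1/v_i^t-\gamma_{2,i}^t]_I$ in (3). This update minimizes EP's Kullback–Leibler objective subject to $\gamma_{1,i}\in I$.

**Definition 1** (Projected fixed point). *Given $\mathbf m\in\mathbb R^n$ and a diagonal $\boldsymbol\Gamma_1$ with entries in $I$, set $\gamma_{2,i}=\pi_i(\boldsymbol\Gamma_1)$ and $\boldsymbol\beta_2=\mathbf h-(\mathbf J-\boldsymbol\Gamma_2)\mathbf m$. The pair $(\mathbf m,\boldsymbol\Gamma_1)$ is an $\varepsilon$-fixed point if*

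$$\|\mathbf m-f(\boldsymbol\beta_2,\boldsymbol\gamma_2)\|_n\le\varepsilon,\qquad \Big\|\frac1{\boldsymbol\gamma_2+\boldsymbol\gamma_1}-\frac1{\boldsymbol\gamma_2+[1/v(\boldsymbol\beta_2,\boldsymbol\gamma_2)-\boldsymbol\gamma_2]_I}\Big\|_n\le\varepsilon. \tag{8}$$

Every fixed point of projected EP, with or without damping, satisfies (8) with $\varepsilon=0$.

## 3. ASSUMPTIONS AND THE SCALAR RECURSION

Our hypotheses concern only the model. Nothing is assumed about the sites produced by Algorithm 1.

**Assumption 1** (ROI sensing and regular prior). *(i) $\mathbf J=\mathbf O^\top\boldsymbol\Lambda\mathbf O$, where $\mathbf O$ is Haar orthogonal and $\boldsymbol\Lambda$ is deterministic and diagonal with entries in $[0,L]$. The empirical law of these entries converges to that of a nonconstant variable $\lambda$. (ii) The prior has finite positive variance and is not Gaussian, and $\sup_\beta v(\beta,\gamma)$ is locally bounded on $\gamma>0$.*

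The bound in (ii) holds for bounded priors, for log-concave priors, and for finite Gaussian mixtures with atoms allowed. Without changing the law of $(\mathbf x,\mathbf J,\mathbf h)$, we take $\mathbf O$ Haar on $SO(n)$ and write

$$\mathbf h=\mathbf J\mathbf x+\mathbf O^\top\boldsymbol\Lambda^{1/2}\boldsymbol\xi, \tag{9}$$

with $\boldsymbol\xi$ an independent standard Gaussian vector.

For $\omega>0$, $\gamma'\ge\gamma\ge0$, and a bounded variable $W\ge0$ with $\mathbb EW>0$, define

$$\chi(\omega)=\mathbb E\frac1{\lambda+\omega},\qquad \Phi(\omega)=\frac1{\chi(\omega)}-\omega,\qquad \Psi_{\gamma,W}(\gamma')=\Big(\mathbb E\frac{W}{1+(\gamma'-\gamma)W}\Big)^{-1}-\gamma'. \tag{10}$$

Call $(\gamma,W)$ *admissible* if $\Psi_{\gamma,W}(\gamma)>0$ and $\Phi(\Psi_{\gamma,W}(\gamma))>\gamma$.

**Lemma 1** (Unique root). *For an admissible pair, $\Phi(\Psi_{\gamma,W}(\gamma'))-\gamma'$ has exactly one zero $\mathcal R(\gamma,W)$ in $(\gamma,\infty)$. It is positive before this zero and negative after it. On admissible pairs, $\mathcal R$ is continuous under convergence of $\gamma$ and convergence in law of uniformly bounded $W$.*

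*Proof.* For a random variable $d$ and a number $a$ with $d+a>0$, Cauchy–Schwarz gives

$$\big(\mathbb E(d+a)^{-1}\big)^{-1}-a=\min_{\mathbb E\theta=1}\{\mathbb E\,d\theta^2+a\operatorname{Var}\theta\}.$$

This is concave and nondecreasing in $a$, and strictly increasing if $d$ is nonconstant. Taking $d=\lambda$ and $d=1/W-\gamma$ gives these properties for $\Phi$ and $\Psi$. Also $0<\Phi<\mathbb E\lambda$. Thus $\Phi\circ\Psi-\mathrm{id}$ is concave, starts positive, and tends to $-\infty$. Its strict sign change gives continuity of the root. □

Every pair $(0,W)$ with $\mathbb EW>0$ is admissible. Since $\Phi(\infty)=\mathbb E\lambda$, setting $\mathcal R(0,0)=\mathbb E\lambda$ extends $\mathcal R(0,\cdot)$ continuously.

Let $X\sim p_0$ and $N\sim\mathcal N(0,1)$ be independent. Put $V_\gamma=v(\gamma X+\sqrt\gamma N,\gamma)$ and $\mathrm{mmse}(\gamma)=\mathbb EV_\gamma$, and define

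$$M(\gamma,\gamma')=\mathbb E\frac{V_\gamma}{1+(\gamma'-\gamma)V_\gamma},\qquad T(\gamma)=\Phi\Big(\frac1{\mathrm{mmse}(\gamma)}-\gamma\Big). \tag{11}$$

The map $T$ is the state evolution of VAMP [4]. The function $\mathrm{mmse}$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with derivative $-\mathbb EV_\gamma^2$ [13]. For $\gamma>0$, the function $v(\cdot,\gamma)$ is analytic and nonconstant, because $p_0$ is not Gaussian. Hence $V_\gamma$ has no atoms and $T'>0$. Since $T$ is bounded and $T(0)>0$, it has a smallest fixed point $\gamma_*>0$.

**Proposition 1** (Scalar recursion). *The sequence*

$$\gamma_0=0,\qquad \gamma_{t+1}=\mathcal R(\gamma_t,V_{\gamma_t}) \tag{12}$$

*is well defined and increases strictly to $\gamma_*$. It satisfies $\gamma_{t+1}\ge T(\gamma_t)$, strictly for $t\ge1$. If $T'(\gamma_*)<1$, then $\gamma_*-\gamma_{t+1}=O((\gamma_*-\gamma_t)^2)$.*

*Proof.* The pair $(\gamma,V_\gamma)$ is admissible for $\gamma<\gamma_*$. Condition on a Gaussian observation of $X$ with signal-to-noise ratio $\gamma$, and add an observation with independent noise and ratio $s$. The best estimate that is affine in the new observation has conditional error $V_\gamma/(1+sV_\gamma)$. The posterior mean $f(\cdot,\gamma+s)$ is not affine, so

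$$M(\gamma,\gamma')>\mathrm{mmse}(\gamma')\qquad(\gamma'>\gamma). \tag{13}$$

Taking $\gamma'=\gamma_*$ in Lemma 1 gives $\mathcal R(\gamma,V_\gamma)<\gamma_*$. Monotonicity of $\Psi$ gives $\mathcal R(\gamma,V_\gamma)\ge T(\gamma)$, strictly for $\gamma>0$. Hence $\gamma_t\uparrow\gamma_*$.

The functions $M(\gamma,\gamma+s)$ and $\mathrm{mmse}(\gamma+s)$ have the same value and derivative at $s=0$. They therefore differ by $O(s^2)$, uniformly for $\gamma$ near $\gamma_*$. This gives $T(\gamma_{t+1})-\gamma_{t+1}=O((\gamma_{t+1}-\gamma_t)^2)$. The left side is asymptotic to $(1-T'(\gamma_*))(\gamma_*-\gamma_{t+1})$. □

## 4. HAAR BOUNDS AND LOO EQUALIZATION

To connect (12) with the algorithm, we need a lower spectral bound and an estimate of (5). We use three published facts.

**(F1)** If $F$ is 1-Lipschitz on $SO(n)$ for the Frobenius norm, then $\mathbb P(|F-\mathbb EF|>\varepsilon)\le2e^{-cn\varepsilon^2}$ under Haar measure, with $c$ universal [14].

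**(F2)** The norm of any polynomial in independent normalized GOE matrices converges almost surely to the norm of that polynomial in free semicircular variables [15].

**(F3)** Bounded deterministic matrices with limiting spectral laws become asymptotically free when one is conjugated by a Haar orthogonal matrix [16]. For free self-adjoint $d,j$ and $\operatorname{Im}z>0$, the conditional expectation of $(d+j-z)^{-1}$ given $d$ is $(d-\varsigma(z))^{-1}$ for a scalar $\varsigma(z)$ [17].

The next bound is in the spirit of the formulas for spectra of free sums in [18].

**Lemma 2** (Harmonic-mean bound). *Let $\mathbf H,\mathbf Y\succeq0$ be deterministic $n\times n$ matrices with norms at most $C$. Suppose that $\limsup n^{-1}\operatorname{tr}(\mathbf H+\varepsilon\mathbf I)^{-1}\le\chi$ for every $\varepsilon>0$, and likewise for $\mathbf Y$. If $\mathbf R$ is Haar on $SO(n)$, then for every $\varepsilon>0$ and all large $n$,*

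$$\mathbb P\big(\lambda_{\min}(\mathbf H+\mathbf R^\top\mathbf Y\mathbf R)<1/\chi-\varepsilon\big)\le2e^{-c(\varepsilon,C)n}.$$

*Proof.* First let $a,b$ be free, positive and invertible, and suppose that their inverses have trace at most $\chi'$. On the free product Hilbert space, $a$ acts on the first factor of $L^2(\mu_a)\otimes\mathcal K_a$. Here $\mathcal K_a$ is spanned by the vacuum and the words starting with a $b$-letter. The inequality $(\int\theta)^2\le\int a^{-1}\int a\theta^2$ gives $a\succeq P_{\mathcal K_a}/\chi'$. Similarly $b\succeq P_{\mathcal K_b}/\chi'$. Since $P_{\mathcal K_a}+P_{\mathcal K_b}\succeq1$, we get $a+b\succeq1/\chi'$.

Pass to a subsequence along which the spectral law of $\mathbf H$ converges. Let $q$ be the limiting quantile function, extended by zero to negative arguments. With $F$ the semicircle distribution function, put

$$\varphi_H(x)=\varepsilon+\varepsilon^{-2}\int_{F(x)-2\varepsilon^2}^{F(x)-\varepsilon^2}q(u)\,du.$$

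This function is continuous, and $\int\varphi_H^{-1}dF\le\chi+2\varepsilon$. For a GOE matrix $\mathbf G_1$, w.h.p. each ordered eigenvalue of $\varphi_H(\mathbf G_1)$ is at most the corresponding eigenvalue of $\mathbf H$ plus $2\varepsilon$. Define $\varphi_Y$ and an independent $\mathbf G_2$ in the same way.

GOE eigenvectors are Haar and independent of the eigenvalues. We can therefore couple the matrices so that w.h.p.

$$\lambda_{\min}(\mathbf H+\mathbf R^\top\mathbf Y\mathbf R)+4\varepsilon\ge\lambda_{\min}\big(\varphi_H(\mathbf G_1)+\varphi_Y(\mathbf G_2)\big).$$

By polynomial approximation and (F2), the right side is at least $1/(\chi+2\varepsilon)-o_p(1)$. As $\varepsilon$ is arbitrary, (F1) finishes the proof. □

We must also allow $\mathbf O$ to be partly revealed. Say that $\mathbf O$ is *Haar off $\mathcal W$* if $\mathbf O=\mathbf O_0\mathbf R$, where $\mathbf O_0$ is fixed and $\mathbf R$ is Haar among the rotations fixing the subspace $\mathcal W$ pointwise. Let $\mathbf P$ be the projector onto $\mathcal W$. Call $\mathcal W$ *delocalized* if $\max_iP_{ii}\to0$. This implies $\dim\mathcal W=o(n)$.

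**Lemma 3** (LOO equalization with signed sites). *Let $\mathbf O$ be Haar off a delocalized subspace. Let $\mathbf w$ be deterministic, with entries in a fixed finite subset of $(0,\infty)$ and empirical limit $W$, where $(\gamma,W)$ is admissible. Let $i=i_n$ be an index at which $\mathbf w$ takes a most frequent value. Suppose that, for some $c>0$, the event $\mathcal E=\{\mathbf D_{\mathbf w}+\mathbf J\succeq c\mathbf I\}$ holds w.h.p. Then, for every $\varepsilon>0$ and all large $n$,*

$$\mathbb P\big(\mathcal E,\ |\pi_i(\mathbf D_{\mathbf w})-\mathcal R(\gamma,W)|>\varepsilon\big)\le2e^{-c'n}.$$

*The constant $c'>0$ depends only on $\varepsilon,c,\gamma,L$ and the finite set.*

*Proof.* A fully Haar matrix can be made to agree with $\mathbf O_0$ on $\mathcal W$ by a rotation that acts in at most $2\dim\mathcal W+1$ dimensions and depends only on its restriction to $\mathcal W$. The result has the law of $\mathbf O$. Since this changes rank by $o(n)$, (F3) shows that $(\mathbf D_{\mathbf w},\mathbf J)$ converges in moments to a free pair $(d,j)$. Here $d\sim1/W-\gamma$, $j\sim\lambda$, and $d+j\succeq c$.

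Let $z\to0$ in (F3). The conditional expectations of $(d+j)^{-1}$ given $d$ and given $j$ equal $(d+\hat\gamma)^{-1}$ and $(j+\hat\omega)^{-1}$, for real $\hat\gamma,\hat\omega$. Taking the trace of $(d+j)(d+j)^{-1}=1$ yields

$$\mathbb E(d+\hat\gamma)^{-1}=\mathbb E(\lambda+\hat\omega)^{-1}=(\hat\gamma+\hat\omega)^{-1}. \tag{14}$$

To locate $\hat\gamma$, replace $j$ by $j+r$ with $r\ge0$. The resulting $\hat\gamma(r)$ is continuous and tends to infinity with $r$. If $\hat\gamma(r)=\gamma$, then (14) would give $\gamma=r+\Phi(\Psi_{\gamma,W}(\gamma)+r)>\gamma$. Hence $\hat\gamma>\gamma$, and (14) gives $\hat\gamma=\mathcal R(\gamma,W)$.

Put $\varphi(x)=1/\max(x,c)$, and let $w_k=w_i$. The right-angle rotation of the $(i,k)$ coordinate plane commutes with $\mathbf D_{\mathbf w}$. By delocalization, it is within $o(1)$ in operator norm of a rotation fixing $\mathcal W$, uniformly in $k$. Therefore

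$$\mathbb E\,\varphi(\mathbf D_{\mathbf w}+\mathbf J)_{ii}=\mathbb E\,\varphi(\mathbf D_{\mathbf w}+\mathbf J)_{kk}+o(1).$$

These indices $k$ form a positive fraction of all indices. Averaging over them shows that the left side is $1/(1/w_i-\gamma+\hat\gamma)+o(1)$. The entry $\varphi(\mathbf D_{\mathbf w}+\mathbf J)_{ii}$ is Lipschitz in $\mathbf R$, and it equals $1/(1/w_i-\gamma+\pi_i)$ on $\mathcal E$. Now apply (F1). □

**Corollary 1** (Equalization over all positive sites). *Let $W_{\boldsymbol\Gamma}$ have the empirical law of $(1/\Gamma_{ii})$. Uniformly over diagonal $\boldsymbol\Gamma\succeq\underline\gamma\mathbf I$,*

$$\|\boldsymbol\pi(\boldsymbol\Gamma)-\mathcal R(0,W_{\boldsymbol\Gamma})\mathbf 1\|_n\xrightarrow{p}0,\qquad \Phi(\underline\gamma)-o_p(1)\le\pi_i(\boldsymbol\Gamma)\le L\quad\forall i.$$

*Proof.* By (7) and the uniform continuity of $\mathcal R(0,\cdot)$, it suffices to treat the $e^{O(n)}$ matrices whose reciprocal entries lie on a fixed finite grid. Since $\pi_i$ ignores $\Gamma_{ii}$, Lemma 3 applies to every $i$. Applied along subsequences, it shows that the expected norm tends to zero uniformly over these matrices. That norm is $O(n^{-1/2})$-Lipschitz in $\mathbf O$. Its deviations thus have probability $e^{-\Omega(n^2)}$, and a union bound proves the first claim. The second follows from $\pi_i(\underline\gamma\mathbf I)\le\pi_i(\boldsymbol\Gamma)\le J_{ii}$ and Lemma 3. □

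This common value generally differs from the normalized trace $m^{-1}\operatorname{tr}(\sigma^2\mathbf I+\mathbf A\boldsymbol\Gamma^{-1}\mathbf A^\top)^{-1}$ stated in [7]. For $\mathbf A\mathbf A^\top=\mathbf I$, $m/n\to\delta$ and $\boldsymbol\Gamma=\mathbf I$, the two are $\delta/(\sigma^2+1-\delta)$ and $1/(\sigma^2+1)$. We do not use the results of [7].

## 5. AN AUXILIARY AWGN RECURSION

The EP sites depend on all of $\mathbf J$ through earlier inversions. We approximate them by a recursion that reveals $\mathbf O$ on only a few vectors. It is VAMP with a denoiser that is relinearized once every $K$ steps.

Set $\ell_0=0$ and $\ell_t=1+(t-1)K$ for $t\ge1$. Start from $\mathbf b_0=\mathbf 0$ and $g_0=0$. For $\ell_t\le k<\ell_{t+1}$, put $\ell=\ell_t$, $\bar{\mathbf m}=f(\mathbf b_\ell,g_\ell)$, $\bar{\mathbf v}=v(\mathbf b_\ell,g_\ell)$ and $M_k=M(g_\ell,g_k)$. Define

$$\begin{aligned}
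\tilde{\mathbf x}_k&=\bar{\mathbf m}+\frac{\bar{\mathbf v}}{1+(g_k-g_\ell)\bar{\mathbf v}}\big(\mathbf b_k-\mathbf b_\ell-(g_k-g_\ell)\bar{\mathbf m}\big),\\
\omega_{k+1}&=1/M_k-g_k,\qquad \boldsymbol\alpha_{k+1}=\tilde{\mathbf x}_k/M_k-\mathbf b_k,\\
\hat{\mathbf x}_{k+1}&=(\mathbf J+\omega_{k+1}\mathbf I)^{-1}(\mathbf h+\boldsymbol\alpha_{k+1}),\\
g_{k+1}&=\Phi(\omega_{k+1}),\qquad \mathbf b_{k+1}=\mathbf h-(\mathbf J-g_{k+1}\mathbf I)\hat{\mathbf x}_{k+1}.
\end{aligned}\tag{15}$$

Both $\omega_k$ and $g_k$ increase strictly. Within a block this follows from the strict monotonicity of $\Psi$, and at a relinearization it follows from (13). Also $g_{k+1}\le T(g_k)<\gamma_*$.

Write $\chi_k=\chi(\omega_k)$ and introduce the errors

$$\mathbf u_k=\boldsymbol\alpha_k-\omega_k\mathbf x,\qquad \mathbf z_k=\mathbf b_k-g_k\mathbf x,\qquad \mathbf e_k=\hat{\mathbf x}_k-\mathbf x.$$

By (9) and (15),

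$$\mathbf u_{k+1}=\frac{\tilde{\mathbf x}_k-\mathbf x}{M_k}-\mathbf z_k,\qquad \mathbf O\mathbf e_k=(\boldsymbol\Lambda+\omega_k\mathbf I)^{-1}(\boldsymbol\Lambda^{1/2}\boldsymbol\xi+\mathbf O\mathbf u_k),\qquad \mathbf z_k=\frac{\mathbf e_k}{\chi_k}-\mathbf u_k. \tag{16}$$

Let $\mathcal W_k=\operatorname{span}\{\mathbf u_j,\mathbf z_j:j\le k\}$. Let $\mathcal G_k$ be generated by $\mathbf x$, $\boldsymbol\xi$, these $2k$ vectors, and their images under $\mathbf O$. In (16), each multiplication by $\mathbf O$ or $\mathbf O^\top$ acts on a vector that is already known. By invariance, $\mathbf O$ is Haar off $\mathcal W_k$ given $\mathcal G_k$. This is the conditioning principle of [4, 5].

Capital letters below denote empirical limits, and primes denote limits of images under $\mathbf O$.

**Lemma 4** (Nested AWGN channels). *For fixed $K$ and $k$, the families $(\mathbf x,\mathbf u_j,\mathbf z_j)_{j\le k}$ and $(\operatorname{diag}\boldsymbol\Lambda,\boldsymbol\xi,\mathbf O\mathbf u_j,\mathbf O\mathbf z_j)_{j\le k}$ converge empirically. The family $(Z_j)$ is centered Gaussian and independent of $X$. The family $(U'_j)$ is centered Gaussian and independent of $(\lambda,\xi)$. Moreover,*

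$$\mathbb EZ_iZ_j=g_{\min(i,j)},\qquad \mathbb EU_iU_j=\omega_{\min(i,j)},\qquad \mathbb EU_iZ_j=0. \tag{17}$$

*With $\rho_j=1/(\lambda+\omega_j)$ and $i\le j$,*

$$\mathbb E[E_i'E_j'\mid\lambda]=\rho_j,\qquad \mathbb E[U_i'E_j'\mid\lambda]=\omega_i\rho_j,\qquad \mathbb E[Z_i'E_j'\mid\lambda]=g_i\rho_j. \tag{18}$$

*Proof.* We use induction, starting from $\mathbf u_0=\mathbf z_0=\mathbf 0$ and $\omega_0=0$. Suppose that the claims hold through $k$.

By (17), given $B_1,\dots,B_\ell$, the signal has law $p(\cdot\mid B_\ell,g_\ell)$. The later increments of $B_j$ are Gaussian observations with independent noises. Hence $\tilde X_k$ is the orthogonal projection of $X$ onto the variables that are affine in $B_{\ell+1},\dots,B_k$ with coefficients depending on $B_1,\dots,B_\ell$. Its error is $M_k$.

This space contains $B_j$ for $j\le k$ and the limit of $\boldsymbol\alpha_j$ for $j\le k+1$. For those indices,

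$$\mathbb E(\tilde X_k-X)Z_j=g_jM_k,\qquad \mathbb E(\tilde X_k-X)U_j=\omega_jM_k.$$

Then (16) gives $\mathbb EU_{k+1}Z_j=0$ and $\mathbb EU_{k+1}U_j=\omega_j$.

The Gram matrix in (17) is nonsingular. Thus $\mathbf u_{k+1}-\mathbf u_k$ is asymptotically orthogonal to $\mathcal W_k$, with limiting squared norm $\omega_{k+1}-\omega_k$. Its component in $\mathcal W_k^\perp$ is mapped to a uniformly random direction in $(\mathbf O\mathcal W_k)^\perp$. Up to $o_p(1)$, its image is therefore a fresh Gaussian vector. This proves the claim about $U'_{k+1}$.

Now $E'_j=\rho_j(\sqrt\lambda\,\xi+U'_j)$ and $Z'_j=E'_j/\chi_j-U'_j$ give (18) through $k+1$. They also give $\mathbb EZ'_{k+1}U'_j=0$ and $\mathbb EZ'_{k+1}Z'_j=g_j$ for $j\le k+1$. The same conditioning argument, applied to $\mathbf O^\top$, makes $Z_{k+1}-Z_k$ a fresh Gaussian variable of variance $g_{k+1}-g_k$. □

Within a block, $g_k$ follows the increasing iteration of $\Phi\circ\Psi$ toward $\mathcal R(g_\ell,V_{g_\ell})$. By Lemma 1 and induction, both $g_{\ell_{t+1}-1}$ and $g_{\ell_{t+1}}$ tend to $\gamma_{t+1}$ as $K\to\infty$, for each $t\ge1$. Also $g_1=\gamma_1$.

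From now on, we fix a finite number of blocks and let $K=K_n\to\infty$. By a diagonal choice, we take this growth slow enough that the fixed-$K$ limits used below remain valid. In particular, $\mathcal W_{\ell_t}$ is delocalized. Indeed, empirical convergence makes every coordinate $o_p(\sqrt n)$, and the limiting Gram matrix is nonsingular for each $K$.

We have $\hat{\mathbf x}_k=(\boldsymbol\alpha_k+\mathbf b_k)/(\omega_k+g_k)$ and $\tilde{\mathbf x}_{k-1}=(\boldsymbol\alpha_k+\mathbf b_{k-1})/(\omega_k+g_{k-1})$. Hence (17) gives

$$\|\mathbf b_k-\mathbf b_{k-1}\|_n+\|\hat{\mathbf x}_k-\tilde{\mathbf x}_{k-1}\|_n\xrightarrow{p}0\qquad(k=\ell_{t+1},\ t\ge1). \tag{19}$$

It follows that $\mathbf x$ and the block endpoints $(\mathbf b_{\ell_t},\hat{\mathbf x}_{\ell_t})$ converge empirically, and that $\chi_{\ell_t}\to M(\gamma_{t-1},\gamma_t)$.

## 6. POSITIVITY WITHOUT PROJECTION

Lemma 2 handles the unrevealed part of $\mathbf O$. The revealed part has small rank, but it could still create a negative eigenvalue. We now exclude this.

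For $\mathbf H\succeq0$ and a subspace $\mathcal W$ with projector $\mathbf P$, define the Schur complement $\mathbf H_{[\mathcal W]}$ by

$$\boldsymbol\theta^\top\mathbf H_{[\mathcal W]}\boldsymbol\theta=\min\{\boldsymbol\vartheta^\top\mathbf H\boldsymbol\vartheta:\mathbf P\boldsymbol\vartheta=\mathbf P\boldsymbol\theta\}.$$

It satisfies $0\preceq\mathbf H_{[\mathcal W]}\preceq\mathbf H$ and differs from $\mathbf H$ by rank at most $\dim\mathcal W^\perp$. If $\mathbf H$ is invertible, it is the inverse of $\mathbf P\mathbf H^{-1}\mathbf P$ on $\mathcal W$.

Fix $t\ge1$. Put $k=\ell_t$, $\mathcal W=\mathcal W_k$, $\bar{\mathbf m}=f(\mathbf b_k,g_k)$ and $\bar{\mathbf v}=v(\mathbf b_k,g_k)$. Let $C$ bound $v(\cdot,\gamma)$ for $\gamma$ near $\gamma_t$. For $\tilde\gamma\in(\gamma_t,\gamma_{t+1})$, set

$$s=\tilde\gamma-\gamma_t,\qquad \tilde\omega=\Phi^{-1}(\tilde\gamma),\qquad \tilde\chi=\chi(\tilde\omega),\qquad \mathbf S=(\mathbf J+\tilde\omega\mathbf I)_{[\mathcal W]},\qquad \mathbf F=\mathbf S-\mathbf P/\tilde\chi.$$

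The matrices $\mathbf S$ and $\mathbf F$ are $\mathcal G_k$-measurable. By Lemma 1, the gap $\tilde\chi-M(\gamma_t,\tilde\gamma)$ is positive and vanishes as $\tilde\gamma\uparrow\gamma_{t+1}$.

**Lemma 5** (No negative outlier). *There are $\tilde\gamma\in(\gamma_t,\gamma_{t+1})$ and $c_0,\tau_0>0$ such that, w.h.p.,*

$$\operatorname{diag}(1/\mathbf w)+s\mathbf I+\mathbf F\succeq c_0\mathbf I$$

*for all $\mathbf w\in(0,C+1]^n$ with $\|\mathbf w-\bar{\mathbf v}\|_n\le\tau_0$.*

*Proof.* Write $\mathbf e=\mathbf e_k$ and $\Delta=\chi_k-\tilde\chi$. Identities and inequalities below hold up to $o_p(1)$, uniformly over unit vectors.

*Step 1: a lower bound for $\mathbf F$.* By (17), $\mathcal W$ is the orthogonal sum of the lines through $\mathbf e$ and $\mathbf o=\mathbf e-\mathbf u_k/\omega_k$ and the spaces

$$\mathcal Z=\operatorname{span}\{\mathbf z_j/g_j-\mathbf z_k/g_k\}_{1\le j<k},\qquad \mathcal U=\operatorname{span}\{\mathbf u_j/\omega_j-\mathbf u_k/\omega_k\}_{1\le j<k}.$$

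Let $\mathcal O=\mathcal Z+\mathcal U+\operatorname{span}(\mathbf o)$. The signal cancels in each generator of $\mathcal O$, so its elements are coordinatewise functions of $\mathbf b_1,\dots,\mathbf b_k$.

By (18), $E'_k$ is orthogonal to the image of $\mathcal O$ even conditionally on $\lambda$. Hence $\mathbf S$ is block diagonal for the splitting $\operatorname{span}(\mathbf e)\oplus\mathcal O$. We have $\|\mathbf e\|_n^2=\chi_k$ and

$$\mathbb E\frac{\rho_k}{\lambda+\tilde\omega}=\frac{\Delta}{\tilde\omega-\omega_k},\qquad \tilde\omega-\omega_k=\frac{\Delta}{\tilde\chi\chi_k}-s.$$

The eigenvalue of $\mathbf F$ along $\mathbf e$ is therefore $-s\chi_k/\Delta$.

Next, the compression of $(\mathbf J+\omega_k\mathbf I)^{-1}$ to $\mathcal U+\operatorname{span}(\mathbf o)$ is at most $\chi_k$. Indeed, the image of $\mathcal U$ is Gaussian and independent of $(\lambda,\xi,U'_k)$. This gives exactly $\chi_k$ on $\mathcal U$ and no cross term. The image of $\mathbf o$ has conditional variance $1/\omega_k-\rho_k$, and Jensen's inequality gives

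$$\mathbb E[\rho_k(1/\omega_k-\rho_k)]\le\chi_k(1/\omega_k-\chi_k).$$

It follows that $\mathbf J+\omega_k\mathbf I\succeq(\mathbf P_{\mathcal O}-\mathbf P_{\mathcal Z})/\chi_k$. Hence $\mathbf S\succeq(\mathbf P_{\mathcal O}-\mathbf P_{\mathcal Z})/\chi_k+(\tilde\omega-\omega_k)\mathbf P$. Use this on the block $\mathcal O$, and the exact eigenvalue on the other block, to obtain

$$\langle\boldsymbol\theta,(s\mathbf I+\mathbf F)\boldsymbol\theta\rangle_n\ge s\|(\mathbf I-\mathbf P_{\mathcal O})\boldsymbol\theta\|_n^2-\frac{\|\mathbf P_{\mathcal Z}\boldsymbol\theta\|_n^2}{\chi_k}-\frac s\Delta\langle\boldsymbol\theta,\mathbf e\rangle_n^2. \tag{20}$$

*Step 2: splitting the error.* Put

$$\boldsymbol\zeta=\bar{\mathbf m}-\mathbf x,\qquad \boldsymbol\eta=\bar{\mathbf m}-\hat{\mathbf x}_k,\qquad \mathbf a=\bar{\mathbf v}/(1+s\bar{\mathbf v}).$$

Because the prior is matched, the limit of $\boldsymbol\zeta$ has conditional mean zero and conditional variance $v(B_k,g_k)$, given $B_1,\dots,B_k$. Thus $\mathbf a\boldsymbol\zeta$ and $\boldsymbol\eta=\boldsymbol\zeta-\mathbf e$ are orthogonal to $\mathcal O$ and to each other. By (13),

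$$\|\boldsymbol\eta\|_n^2\xrightarrow{p}\nu:=M(\gamma_{t-1},\gamma_t)-\mathrm{mmse}(\gamma_t)>0. \tag{21}$$

For $\varepsilon\in(0,1)$, write $\mathbf e=\boldsymbol\phi+\boldsymbol\psi$, where

$$\boldsymbol\phi=s\mathbf a\boldsymbol\zeta-(1-\varepsilon)\boldsymbol\eta,\qquad \boldsymbol\psi=(\mathbf a/\bar{\mathbf v})\boldsymbol\zeta-\varepsilon\boldsymbol\eta.$$

Using $\bar{\mathbf v}-\mathbf a=s\mathbf a\bar{\mathbf v}$, we compute

$$q:=\lim\frac{\Delta-\|\boldsymbol\phi\|_n^2}{s}=\mathbb Ea^2+\frac{(2\varepsilon-\varepsilon^2)\nu-\big(\tilde\chi-M(\gamma_t,\tilde\gamma)\big)}{s},$$

where $a=V_{\gamma_t}/(1+sV_{\gamma_t})$. Choose $\varepsilon$ so that $\varepsilon(2C^2+C\nu)<\nu/(2\gamma_*)$. Then choose $\tilde\gamma$ so that $\tilde\chi-M(\gamma_t,\tilde\gamma)<\varepsilon\nu/2$. Since $s<\gamma_*$,

$$q>\mathbb Ea^2+\varepsilon^2(2C^2+C\nu). \tag{22}$$

Cauchy–Schwarz gives $\langle\boldsymbol\theta,\mathbf e\rangle_n^2/\Delta\le\langle\boldsymbol\theta,\boldsymbol\phi\rangle_n^2/\|\boldsymbol\phi\|_n^2+\langle\boldsymbol\theta,\boldsymbol\psi\rangle_n^2/(sq)$. Since $\boldsymbol\phi\perp\mathcal O$, the first term on the right of (20) absorbs the $\boldsymbol\phi$ contribution. Hence

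$$-\langle\boldsymbol\theta,(s\mathbf I+\mathbf F)\boldsymbol\theta\rangle_n\le\max_{\mathbf G\in\mathcal Z,\,r\in\mathbb R}\Big\{2\langle\boldsymbol\theta,\mathbf G+r\boldsymbol\psi\rangle_n-\chi_k\|\mathbf G\|_n^2-qr^2\Big\}. \tag{23}$$

*Step 3: comparison with the sites.* The limit of $\mathbf G\in\mathcal Z$ is Gaussian and independent of $(X,B_k)$. It is also a function of $B_1,\dots,B_k$. Therefore

$$\begin{aligned}
\langle\bar{\mathbf v},(\mathbf G+r\boldsymbol\psi)^2\rangle_n&=(\chi_k-\nu)\|\mathbf G\|_n^2-2r\varepsilon\langle\bar{\mathbf v},\mathbf G\boldsymbol\eta\rangle_n+r^2\big(\mathbb Ea^2+\varepsilon^2\langle\bar{\mathbf v},\boldsymbol\eta^2\rangle_n\big)\\
&\le(\chi_k-\nu/2)\|\mathbf G\|_n^2+r^2\big(\mathbb Ea^2+\varepsilon^2(2C^2+C\nu)\big)\\
&\le\kappa\big(\chi_k\|\mathbf G\|_n^2+qr^2\big).
\end{aligned}$$

By (21) and (22), we can take $\kappa<1$ independent of $K$.

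The vector $\boldsymbol\psi$ converges empirically. Unit vectors of $\mathcal Z$ have asymptotically standard Gaussian coordinates, uniformly over the unit sphere for each $K$. The squared coordinates of $\mathbf G+r\boldsymbol\psi$ are thus uniformly integrable over $\chi_k\|\mathbf G\|_n^2+qr^2=1$. For small $\tau_0$, the last bound consequently holds with every stated $\mathbf w$ in place of $\bar{\mathbf v}$, and with some $\kappa'<1$ in place of $\kappa$.

By Cauchy–Schwarz, the maximum in (23) is then at most $\kappa'\langle1/\mathbf w,\boldsymbol\theta^2\rangle_n$. Take $c_0=(1-\kappa')/(2C+2)$. □

**Theorem 1** (Positivity and state evolution of unprojected EP). *Under Assumption 1, for every fixed $t\ge0$ there is $c_t>0$ such that, w.h.p., Algorithm 1 is well defined through iteration $t$ and*

$$\boldsymbol\Gamma_1^t+\mathbf J\succeq c_t\mathbf I. \tag{24}$$

*For $t\ge1$, the pair $(\mathbf x,\boldsymbol\beta_2^t)$ converges empirically to $(X,\gamma_tX+\sqrt{\gamma_t}N)$, with $\gamma_t$ given by (12). Moreover,*

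$$\max_i|\gamma_{2,i}^t-\gamma_t|\xrightarrow{p}0,\qquad \|\mathbf x_1^t-\mathbf x\|_n^2\xrightarrow{p}\mathrm{mmse}(\gamma_t),\qquad \|\mathbf x_2^t-\mathbf x\|_n^2\xrightarrow{p}M(\gamma_{t-1},\gamma_t). \tag{25}$$

*The quantity $\|\mathbf x_1^t-\mathbf x_2^t\|_n^2$ converges in probability to $M(\gamma_{t-1},\gamma_t)-\mathrm{mmse}(\gamma_t)$.*

*Proof.* We prove (24) by induction, together with

$$\max_i|\gamma_{2,i}^t-\gamma_t|+\|\boldsymbol\beta_2^t-\mathbf b_{\ell_t}\|_n+\|\mathbf x_2^t-\hat{\mathbf x}_{\ell_t}\|_n\xrightarrow{p}0\qquad(t\ge1). \tag{26}$$

The remaining claims then follow from Lemma 4 and (21).

Initially $\boldsymbol\Gamma_1^0=\mathbf I/\operatorname{Var}X$ and $\mathbf x_2^1=\hat{\mathbf x}_1$. Lemma 3 with $\mathcal W=\{0\}$, together with (6), gives (26) for $t=1$. Now assume (26) at some $t\ge1$. Then $\|\mathbf v^t-\bar{\mathbf v}\|_n\to0$ in probability. Below, $\mathbf D_{\mathbf w}$ is formed with $\gamma=\gamma_t$.

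*Step 1: a small family of sites.* Take the constants of Lemma 5. Choose $c>0$ with $2c<\min(c_0,s)$ and $M(\gamma_t,\tilde\gamma-2c)<\tilde\chi$. For small $\tau>0$, put

$$\bar{\mathbf w}=\tau\lceil\bar{\mathbf v}/\tau\rceil+\tau,\qquad W=\tau\lceil V_{\gamma_t}/\tau\rceil+\tau.$$

We require that $3\tau<\min(\tau_0,1)$, that $M(\gamma_t,\tilde\gamma-2c)+2\tau\le\tilde\chi$, and that $(\gamma_t,W)$ is admissible.

For some deterministic $\delta_n\to0$, w.h.p. at most $\delta_nn$ indices have $|v_i^t-\bar v_i|>\tau$. Let $\mathcal F$ consist of the vectors with entries in $\tau\mathbb N\cap(0,C+1]$ that differ from $\bar{\mathbf w}$ in at most $\delta_nn+1$ places. This family is $\mathcal G_k$-measurable and has $e^{o(n)}$ elements. All of them have empirical limit $W$, since $V_{\gamma_t}$ has no atoms.

*Step 2: positivity.* For $\mathbf w\in\mathcal F$, put

$$\mathbf H=\operatorname{diag}(1/\mathbf w)+(s-2c)\mathbf I+\mathbf F,\qquad \mathbf Y=\mathbf J+\tilde\omega\mathbf I-\mathbf S.$$

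Both are positive semidefinite, the first by Lemma 5. Since $\tilde\gamma+\tilde\omega=1/\tilde\chi$,

$$\mathbf D_{\mathbf w}+\mathbf J-2c\mathbf I=\mathbf H+\mathbf Y-\frac{\mathbf I-\mathbf P}{\tilde\chi}\succeq\mathbf H_{[\mathcal W^\perp]}+\mathbf Y_{[\mathcal W^\perp]}-\frac{\mathbf I-\mathbf P}{\tilde\chi}. \tag{27}$$

Given $\mathcal G_k$, the first Schur complement is fixed, and the second is a Haar conjugate of a fixed matrix on $\mathcal W^\perp$. They differ by rank $o(n)$ from $\operatorname{diag}(1/\mathbf w)+(s-2c)\mathbf I$ and from $\mathbf J+\tilde\omega\mathbf I$, respectively. Both therefore satisfy the trace condition of Lemma 2 on $\mathcal W^\perp$, with constant $\tilde\chi$. Thus $\mathbf D_{\mathbf w}+\mathbf J\succeq c\mathbf I$, except with conditional probability $e^{-\Omega(n)}$.

This estimate is uniform. Restrict to a $\mathcal G_k$-event of probability $1-o(1)$ on which the preceding $\mathcal G_k$-measurable errors are bounded by a deterministic null sequence. Then apply the lemma to a worst-case realization and vector for each $n$. A union bound gives $\mathbf D_{\mathbf w}+\mathbf J\succeq c\mathbf I$ for all $\mathbf w\in\mathcal F$, w.h.p.

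Starting from $\bar{\mathbf w}$, replace each exceptional entry by $v_i^t$ rounded up to the grid. This produces $\mathbf w\in\mathcal F$ with $0\le w_i-v_i^t\le3\tau$ for every $i$. Hence $\boldsymbol\Gamma_1^t\succeq\mathbf D_{\mathbf w}-o_p(1)\mathbf I$, and (24) holds with $c_t=c/2$.

*Step 3: equalization.* Apply Lemma 3 conditionally in the same way. Take a union bound over $\mathcal F$ and over the indices carrying a most frequent value. For the vector $\mathbf w$ just constructed and any $i$, changing $w_i$ to a most frequent value stays within $\mathcal F$ and leaves $\pi_i$ unchanged. By (6) and (7),

$$\max_i|\gamma_{2,i}^{t+1}-\mathcal R(\gamma_t,W)|\le C'\tau+o_p(1),$$

where $C'$ does not depend on $\tau$. As $\tau\to0$, Lemma 1 gives $\mathcal R(\gamma_t,W)\to\gamma_{t+1}$. This proves the first part of (26) at $t+1$.

*Step 4: means.* With $\mathbf V=\operatorname{diag}(\mathbf v^t)$, the EP mean solves

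$$\mathbf x_2^{t+1}=\mathbf x_1^t+\mathbf V\big[\mathbf h-(\mathbf J-\boldsymbol\Gamma_2^t)\mathbf x_2^{t+1}-\boldsymbol\beta_2^t\big]. \tag{28}$$

Let $k'=\ell_{t+1}$. The first line of (15), together with (19), gives

$$\hat{\mathbf x}_{k'}=\bar{\mathbf m}+\bar{\mathbf v}\big[\mathbf b_{k'}-(g_{k'}-g_k)\hat{\mathbf x}_{k'}-\mathbf b_k\big]+o_p(1).$$

The bracket converges empirically and equals $\mathbf h-(\mathbf J-g_k\mathbf I)\hat{\mathbf x}_{k'}-\mathbf b_k$. By (26), $\hat{\mathbf x}_{k'}$ therefore solves (28) up to $o_p(1)$ in $\|\cdot\|_n$. The inverse

$$[\mathbf I+\mathbf V(\mathbf J-\boldsymbol\Gamma_2^t)]^{-1}=\mathbf I-\boldsymbol\Sigma^t(\mathbf J-\boldsymbol\Gamma_2^t)$$

is bounded by (24). Hence $\|\mathbf x_2^{t+1}-\hat{\mathbf x}_{k'}\|_n\to0$ in probability. Comparing (6) with the last line of (15) completes the induction. □

The fraction of negative sites at iteration $t\ge1$ thus tends to $\mathbb P(V_{\gamma_t}>1/\gamma_t)$. For uniform $\pm1$ signals, $v(\beta,\gamma)=\operatorname{sech}^2\beta$, and this fraction is positive exactly when $\gamma_t>1$.

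## 7. MAIN THEOREM

Having shown that projection is unnecessary, we turn to its effect. Projection changes the equalized precision. The following lemma shows that a non-Gaussian denoiser cannot absorb such a change.

**Lemma 6** (Denoiser rigidity). *Under Assumption 1, let $\gamma,\gamma'>0$ satisfy*

$$f(b,\gamma)=f\big(b+(\gamma'-\gamma)f(b,\gamma),\gamma'\big)\qquad\forall b\in\mathbb R. \tag{29}$$

*Then $\gamma'=\gamma$.*

*Proof.* For $g>0$, the map $f(\cdot,g)$ is a diffeomorphism onto the interior $\mathcal I$ of the convex hull of the support of $p_0$. Let $\beta(\mu,g)$ be its inverse, and regard $v$ as a function of $(\mu,g)$. Define

$$\Theta(\mu,g)=\beta\mu-\log\!\int e^{\beta x-gx^2/2}p_0(dx)-g\mu^2/2,\qquad \beta=\beta(\mu,g).$$

Differentiation gives

$$\Theta_\mu=\beta-g\mu,\qquad \Theta_g=v/2,\qquad d:=\Theta_{\mu\mu}=1/v-g.$$

Condition (29) says that $\Theta_\mu(\cdot,\gamma)=\Theta_\mu(\cdot,\gamma')$. This is symmetric in $\gamma$ and $\gamma'$, so suppose that $\gamma<\gamma'$. Then $\int_\gamma^{\gamma'}v\,dg$ is a positive constant in $\mu$. At a finite endpoint of $\mathcal I$, the variance tends to zero boundedly, which is impossible. Hence $\mathcal I=\mathbb R$.

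We also have $d(\cdot,\gamma)=d(\cdot,\gamma')$, $\partial_g(d^2)=d\,v_{\mu\mu}$ and $d_\mu=-v_\mu/v^2$. Integrate the second identity over $[-r,r]\times[\gamma,\gamma']$, and integrate by parts in $\mu$. This gives

$$\mathcal D(r):=\int_{-r}^r\!\int_\gamma^{\gamma'}\Big(\frac{v_\mu}v\Big)^2dg\,d\mu=-\int_\gamma^{\gamma'}\Big[(1-gv)\frac{v_\mu}v\Big]_{\mu=-r}^{\mu=r}dg.$$

Since $v$ is bounded, Cauchy–Schwarz yields $\mathcal D(r)^2\le C\,\mathcal D'(r)$. A positive solution of this inequality blows up at a finite $r$, whereas $\mathcal D$ is finite everywhere. Thus $\mathcal D\equiv0$, so $v$ is constant in $\mu$ and $p_0$ is Gaussian. This is a contradiction. □

Let $D_*=1/V_{\gamma_*}-\gamma_*$ be the limiting unprojected site precision. Define the *variance imbalance* of the interval $I$ by

$$\mathfrak B(I)=\mathbb E\frac1{\gamma_*+[D_*]_I}-\mathrm{mmse}(\gamma_*). \tag{30}$$

**Theorem 2** (The cost of projection). *Under Assumption 1, let $(\mathbf x_2^t,\boldsymbol\Gamma_1^t)$ be the unprojected iterates.*

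*(a) If $\mathfrak B(I)=0$, then for every $\varepsilon>0$ and every sufficiently large fixed $t$, the pair $(\mathbf x_2^t,[\boldsymbol\Gamma_1^t]_I)$ is w.h.p. an $\varepsilon$-fixed point of projected EP.*

*(b) If $\mathfrak B(I)\ne0$, there is $\varepsilon>0$ with the following property. For every sufficiently large fixed $t$, w.h.p. all $\varepsilon$-fixed points satisfy $\|\mathbf m-\mathbf x_2^t\|_n\ge\varepsilon$.*

*(c) Suppose that the Bayes risk $\mathbb E\|\mathbb E[\mathbf x\mid\mathbf A,\mathbf y]-\mathbf x\|_n^2$ tends to $\mathrm{mmse}(\gamma_*)$. Then the error of unprojected EP tends to this value as $n\to\infty$ and then $t\to\infty$. In case (b), every estimator $\mathbf m$ that is w.h.p. the mean of an $\varepsilon$-fixed point satisfies*

$$\liminf_{n\to\infty}\mathbb E\|\mathbf m-\mathbf x\|_n^2\ge\mathrm{mmse}(\gamma_*)+\varepsilon^2. \tag{31}$$

*Proof.* Let $B=\gamma_*X+\sqrt{\gamma_*}N$ and $W_*=1/[D_*]_I$. By Theorem 1 and Proposition 1, as $n\to\infty$ and then $t\to\infty$,

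$$(\boldsymbol\beta_2^t,\mathbf x_2^t)\to\big(B,f(B,\gamma_*)\big)\ \text{empirically},\qquad \max_i|\gamma_{2,i}^t-\gamma_*|\to0. \tag{32}$$

By Lemma 1, $\mathcal R(0,W_*)=\gamma_*$ holds exactly when

$$\gamma_*=\Phi\Big(\frac1{\mathrm{mmse}(\gamma_*)+\mathfrak B(I)}-\gamma_*\Big).$$

Since $T(\gamma_*)=\gamma_*$ and $\Phi$ is injective,

$$\mathcal R(0,W_*)=\gamma_*\iff\mathfrak B(I)=0. \tag{33}$$

*(a)* In the same iterated limit, the reciprocal entries of $[\boldsymbol\Gamma_1^t]_I$ converge empirically to $W_*$. By Corollary 1 and (33), their LOO precisions tend to $\gamma_*$ in $\|\cdot\|_n$ and remain in a compact positive interval. By (6), the field in Definition 1 differs from $\boldsymbol\beta_2^t$ by $(\boldsymbol\Gamma_2-\boldsymbol\Gamma_2^t)\mathbf x_2^t$, which tends to zero. Both residuals in (8) therefore vanish by (32).

*(b)* Suppose that the conclusion fails. Then there are $\varepsilon_j\to0$ and $t_j\to\infty$ such that, with probability not tending to zero in $n$, some $\varepsilon_j$-fixed point lies within $\varepsilon_j$ of $\mathbf x_2^{t_j}$. Intersect these events with those of Theorem 1 and Corollary 1. We obtain dimensions $n_j\to\infty$ and deterministic realizations along which (32) holds and the error in Corollary 1 vanishes. That corollary is uniform, so it applies however the fixed points depend on the data.

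Pass to a subsequence along which the reciprocal site precisions of these fixed points converge in law to some $W$. Then $\boldsymbol\gamma_2$ tends in $\|\cdot\|_n$ to the constant $\hat\gamma=\mathcal R(0,W)>0$. By (6),

$$\boldsymbol\beta_2=\boldsymbol\beta_2^{t_j}-\mathbf J(\mathbf m-\mathbf x_2^{t_j})+\boldsymbol\Gamma_2\mathbf m-\boldsymbol\Gamma_2^{t_j}\mathbf x_2^{t_j}.$$

Thus $(\mathbf m,\boldsymbol\beta_2)$ converges in law to $\big(f(B,\gamma_*),\,B+(\hat\gamma-\gamma_*)f(B,\gamma_*)\big)$.

The first condition in (8) now gives (29) at $b=B$ almost surely, with $(\gamma,\gamma')=(\gamma_*,\hat\gamma)$. Since $B$ has full support, continuity extends this to every $b$. Lemma 6 yields $\hat\gamma=\gamma_*$.

The second condition in (8) then shows that $W/(1+\gamma_*W)$ has the law of $1/(\gamma_*+[D_*]_I)$. Hence $W$ has the law of $W_*$, and $\mathcal R(0,W_*)=\gamma_*$. By (33), $\mathfrak B(I)=0$, a contradiction.

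*(c)* The first claim follows from (25). For the second, write $\mathbf m^{\mathrm B}=\mathbb E[\mathbf x\mid\mathbf A,\mathbf y]$. Every estimator satisfies

$$\mathbb E\|\mathbf m-\mathbf x\|_n^2=\mathbb E\|\mathbf m^{\mathrm B}-\mathbf x\|_n^2+\mathbb E\|\mathbf m-\mathbf m^{\mathrm B}\|_n^2. \tag{34}$$

Set $\mathbf x_2^t$ to zero when it is undefined or when $\|\mathbf x_2^t\|_n$ exceeds a sufficiently large constant. This changes it with vanishing probability and makes its loss uniformly integrable. By (25) and (34),

$$\mathbb E\|\mathbf x_2^t-\mathbf m^{\mathrm B}\|_n^2\to M(\gamma_{t-1},\gamma_t)-\mathrm{mmse}(\gamma_*),$$

and the right side vanishes as $t\to\infty$. Part (b) and the triangle inequality give $\liminf_n\mathbb E\|\mathbf m-\mathbf m^{\mathrm B}\|_n^2\ge\varepsilon^2$. Substituting in (34) proves (31). □

The hypothesis in (c) is the replica prediction when $T$ has a single fixed point. It has been proved under further conditions for i.i.d. Gaussian matrices [19] and for ROI matrices with a narrow spectrum [20]. Parts (a) and (b) do not use it.

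The criterion has three direct consequences.

1. **An active lower bound alone always destroys the unprojected limit.** If $\overline\gamma=\infty$ and $\mathbb P(D_*<\underline\gamma)>0$, then $\mathfrak B(I)<0$. For uniform $\pm1$ signals with $\gamma_*\ge1$, this holds for every $\underline\gamma>0$.

2. **A suitable upper bound repairs it.** Suppose that the lower bound is active and that $\underline\gamma<\omega_*:=1/\mathrm{mmse}(\gamma_*)-\gamma_*$. Then $\mathfrak B>0$ at $\overline\gamma=\omega_*$ and $\mathfrak B<0$ at $\overline\gamma=\infty$. By continuity, some finite upper bound balances the two truncations.

3. **Assuming bounded positive sites can exclude Bayes optimality.** An unprojected fixed point with sites in $I$ is also a projected fixed point for $I$ and for $[\underline\gamma,\infty]$. If $\mathbb P(D_*\notin I)>0$, one of these intervals has nonzero imbalance. Under the hypothesis of (c), such fixed points are therefore not Bayes-optimal. For $\pm1$ signals, $D_*$ is unbounded, so this applies to every compact interval of the kind assumed in [7].

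## 8. CONCLUSION

With ROI sensing and a matched prior, diagonal EP remains well defined without damping or projection at every fixed iteration of the large-system limit. Its scalar recursion strictly improves on VAMP from the second iteration and converges quadratically at a noncritical fixed point, at the price of a new matrix inversion per iteration. Projection preserves the limit exactly when it conserves the average variance.

The dimension tends to infinity before the iteration count throughout. We have not obtained finite-size rates or the size of the gap in (31), and part (a) of Theorem 2 provides approximate rather than exact fixed points. Mismatched priors and safeguards that skip site updates are not covered.
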